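\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The exact number of taxa for generic identifiability from $k$-mer distances under the coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distances between $k$-mer count vectors, averaged over genes, carry information about a species tree and need no alignment. For the multispecies coalescent with one population size and Jukes-Cantor substitutions, Durden and Sullivant proved that the expected distances generically identify the unrooted topology on five or more taxa, and that for $k\ge2$ they identify the numerical parameters locally.

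We treat indel-free stationary reversible models with $p$ unknown nonzero eigenvalues of prescribed multiplicities. With one population size and any $k\geq 2$, the unrooted binary tree on $n\ge4$ taxa is generically identifiable if and only if $\binom{n-2}{2}>p$. In that case the branch lengths, population size and eigenvalues are generically unique as well, up to the unit of time. The threshold is five taxa for the Jukes-Cantor model and six for the general time-reversible model of DNA. If each branch has its own population size and no clock is assumed, a single $k\ge2$ fails to identify the topology generically for every $n\geq4$, while any two word lengths generically identify the rooted topology when $n\ge p+2$.
\end{abstract}

\section{Introduction}

Counting the words of length $k$ in a sequence does not require knowing which sites are homologous. This makes $k$-mer distances useful for building trees before an alignment is available. For such a method to be statistically consistent, the expected distances must determine the tree, even though they also depend on unknown features of the substitution process and of the ancestral populations. We ask exactly when they do.

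Allman, Rhodes and Sullivant \cite{ARS} computed the expected $k$-mer distance on a fixed tree. Following Daskalakis and Roch \cite{DR}, they estimated it by averaging over blocks of sequence. (Counts over whole sequences do not suffice for fixed $k$, as Fan, Legried and Roch \cite{FLR} later proved for a two-state model.) Durden and Sullivant \cite{DS} took the blocks to be genes whose trees follow the multispecies coalescent. Under the Jukes-Cantor model with a common population size, their main theorem gives generic identifiability of the unrooted topology for $n\geq4$ taxa if $k=1$, and for $n\geq5$ taxa if $k\geq2$. For $k\ge2$ they also proved local identifiability of the numerical parameters. They left the four-taxon topology unresolved for $k\ge2$, and they proposed extending the theory to other substitution models and to population sizes that differ among branches.

More is known for aligned data. Site pattern probabilities generically identify the unrooted species tree under reversible models \cite{CK,LK}. Dasarathy, Nowak and Roch \cite{DNR} showed that the Jukes-Cantor correction of the expected Hamming distance is a tree metric, even with branch-specific rates and population sizes. This covers Jukes-Cantor $1$-mers, whose expected distance is proportional to the expected Hamming distance. Allman, Long and Rhodes \cite{ALR} treated general reversible models using the log-det distance, and Dasarathy, Mossel, Nowak and Roch \cite{DMNR} identified the root, without a clock, from the distribution of unrooted weighted gene trees. For an unknown rate matrix these methods use at least a matrix of frequencies for each pair of taxa. A $k$-mer distance provides just one number for each pair.

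Our main result, Theorem \ref{thm:main}, settles the problem for a common population size and $k\geq2$. Suppose that the rate matrix has $p$ freely varying nonzero eigenvalues. After a choice of time unit there are $2n-3+p$ parameters and $\binom n2$ distances. We prove that the topology is generically identifiable exactly when the distances outnumber the parameters, and that the numerical parameters are then generically unique. Even for the Jukes-Cantor model, this replaces the local identifiability in \cite{DS} by global identifiability for $n\geq5$, and it answers the four-taxon question negatively. The latter phenomenon is related to Steel's examples for gamma-distributed rates of unknown shape \cite{Steel}.

With unknown eigenvalues the parametrization is transcendental, and the vanishing ideals used in \cite{DS} are no longer available. We work with Jacobians, as Hollering and Sullivant \cite{HS} do for algebraic models. We pass from local to global conclusions by Ax's theorem on the exponential function \cite{Ax}, together with an argument about derivations adapted from its proof.

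Section \ref{sec:model} describes the model, Section \ref{sec:local} analyzes its Jacobian, and Section \ref{sec:global} proves the main theorem. Section \ref{sec:vary} allows each branch its own population size, again without a clock. There a single $k\geq2$ does not generically identify the topology for any $n\geq4$, but two word lengths generically identify the rooted topology for $n\geq p+2$. Section \ref{sec:discussion} lists some remaining questions.

\section{Expected $k$-mer Distances for Reversible Models}\label{sec:model}

In this section, we parametrize the expected distances and state the general results that we will use.

Let $Q$ be an irreducible reversible rate matrix on $L$ states, with stationary distribution $\pi$. We write its nonzero eigenvalues as $-\lambda_1,\dots,-\lambda_p$, where $-\lambda_i$ is counted $\nu_i$ times. The positive integers $\nu_i$ are fixed by the choice of model. The vector $\lambda\in\R_{>0}^p$ is unknown, and its coordinates may coincide. Put
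\[
g(\tau)=\tr e^{Q\tau}=1+\sum_{i=1}^p\nu_ie^{-\lambda_i\tau}.
\]
For a word $W$ of length $k$, let $\pi^W$ be the product of the stationary probabilities of its letters. We take these weights as given.

\begin{proposition}[\cite{ARS}]\label{prop:ars}
Suppose that two sequences of length $m\geq k$ are separated by time $\tau$, and that their sites evolve independently and at stationarity under $Q$, without indels. Their $k$-mer count vectors $X_1,X_2$ satisfy
\[
\E\sum_W\frac{(X_1^W-X_2^W)^2}{\pi^W}=2(m-k+1)\bigl(L^k-g(\tau)^k\bigr).
\]
\end{proposition}

We sample one copy of each gene from each of $n$ species. For a pair $P$ of species, the time $\tau_P$ separating the two copies is random. By Proposition \ref{prop:ars}, knowing the expected $k$-mer distance amounts to knowing
\[
u_P=u_P^{(k)}=\E\bigl[g(\tau_P)^k\bigr]-1.
\]

Until Section \ref{sec:vary}, lineages coalesce at the same rate $1/\theta$ in all populations. Let $T$ be the unrooted binary species tree, with edge lengths $w_e>0$, and let $t_P$ be the length of the path joining the pair $P$. Then $\tau_P-t_P$ is exponential with mean $2\theta$. Only the products $\lambda_iw_e$ and $\lambda_i\theta$ matter, so we choose the unit of time to make $2\theta=1$. Expanding $g^k$ gives the formula of \cite{DS} in the form
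\begin{equation}\label{eq:u}
u_P=F_\lambda(t_P),\qquad
F_\lambda(t)=\sum_{1\le|q|\le k}\frac{c_q\,x^q}{1+q\cdot\lambda},\qquad x_i=e^{-\lambda_it}.
\end{equation}
Here $q\in\mathbb Z_{\ge0}^p$, $|q|=\sum q_i$, and $c_q=\binom{k}{k-|q|,q_1,\dots,q_p}\prod\nu_i^{q_i}$. The function $F_\lambda$ is a bijection $\R\to\R_{>0}$ with negative derivative. We obtain an analytic map
\[
\phi_T:\Theta_T=\R_{>0}^p\times\R_{>0}^{2n-3}\longrightarrow\R^{\binom n2},\qquad(\lambda,w)\longmapsto(u_P)_P.
\]

\begin{example}
The Jukes-Cantor model has $p=1$ and $\nu_1=3$. In the notation of \cite{DS}, our $\lambda_1$ is $8\theta/3$ and our $e^{-\lambda_1w_e}$ is $a_e$. The Kimura two-parameter model has $p=2$. The Kimura three-parameter and general time-reversible (GTR) models of DNA have $p=3$.
\end{example}

\begin{definition}\label{def:ident}
The topology is \emph{generically identifiable} if, for every $T$, the set of $\xi\in\Theta_T$ for which $\phi_T(\xi)=\phi_{T'}(\xi')$ has a solution with $T'\neq T$ has empty interior. \emph{All parameters} are generically identifiable if the same is true of the set of $\xi$ admitting a solution $(T',\xi')\neq(T,\xi)$. Here we do not distinguish vectors $\lambda$ that differ by a permutation preserving the multiplicities $\nu_i$.
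\end{definition}

These exceptional sets are definable in the o-minimal structure $\R_{\mathrm{an},\exp}$, which has definable choice and analytic cell decomposition \cite{vdD,vdDM}. Hence an exceptional set with empty interior has smaller dimension than $\Theta_T$, and in particular has measure zero. If its interior is nonempty, we can choose $(T',\xi')$ definably and restrict to an open cell on which this choice is analytic. This proves the following lemma, which applies equally to the model of Section \ref{sec:vary}.

\begin{lemma}\label{lem:choice}
If generic identifiability fails, in either sense, then there are trees $T,T'$, an open ball $U\subseteq\Theta_T$ and an analytic map $\psi:U\to\Theta_{T'}$ such that $(T',\psi(\xi))$ is a solution of the corresponding kind for every $\xi\in U$.
\end{lemma}

\begin{theorem}[Ax {\cite[Theorem 3]{Ax}}]\label{thm:ax}
Let $f_1,\dots,f_r$ be holomorphic functions on a ball in $\C^N$ with coordinates $\zeta$, linearly independent over $\Q$ modulo constants. Then
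\[
\trdeg_\C\C(\zeta_1,\dots,\zeta_N,f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})\geq N+r.
\]
\end{theorem}

Ax states the bound $\trdeg_\C\C(f,e^f)\geq r+\rank(\partial f/\partial\zeta)$. The form above follows by adjoining coordinates one at a time, since a coordinate that increases the Jacobian rank is transcendental over the preceding field.

\section{Local Identifiability and the Jacobian}\label{sec:local}

In this section, we prove three linear independence statements. The first gives the rank of the Jacobian of $\phi_T$. The other two are needed for global identifiability.

Let $n\geq4$, and let $W_T\subseteq\R^{\binom n2}$ be the space of path length vectors obtained from arbitrary real edge lengths on $T$. We use the same symbol after extending scalars. This space has dimension $2n-3$ and codimension $\binom{n-2}2$, and it contains the all-ones vector $\one$. If $T$ displays the quartet $ab|cd$, the \emph{quartet form}
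\[
R(v)=v_{ac}+v_{bd}-v_{ad}-v_{bc}
\]
vanishes on $W_T$. Every pair that is not a cherry occurs in some quartet form. On the other hand, $W_T$ contains the coordinate vector of each cherry: give its two pendant edges length $1/2$, the adjacent edge length $-1/2$, and all other edges length $0$.

With sums over $q$ as in \eqref{eq:u}, define
\[
A_i=\sum_q\frac{c_qq_ix^q}{1+q\cdot\lambda},\quad
B_i=\sum_q\frac{c_qq_ix^q}{(1+q\cdot\lambda)^2},\quad
A=\sum_i\lambda_iA_i,\quad
G_i=\frac{tA_i+B_i}{A}.
\]
Evaluating a function of $t$ at all the $t_P$ gives a vector indexed by pairs, which we denote by the same letter. Products and quotients of vectors are coordinatewise. Differentiating \eqref{eq:u} gives
\begin{equation}\label{eq:du}
-\frac{du}{A}=dt+\sum_iG_i\,d\lambda_i.
\end{equation}

Set $\beta_i=1/(1+\lambda_i)$, and put
\begin{equation}\label{eq:H}
H_1=\sum_i\lambda_iG_i-t-\beta_1=\frac{\sum_i\lambda_iB_i}{A}-\beta_1,\qquad H_i=G_i\quad(i\geq2).
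\end{equation}
The $H_i$ and the $G_i$ have the same span modulo $W_T$. We expand in the variables $y_1=x_1$ and $y_i=x_i/x_1$ for $i\geq2$. In these variables $A$ is $y_1$ times a polynomial with nonzero constant term, and $A_i,B_i$ are divisible by $y_1y_i$ for $i\geq2$. Reading off the terms $x_i$ and $x_1^2$, we find
\begin{equation}\label{eq:expand}
\begin{gathered}
A_i/A=\kappa_iy_i\bigl(1+O(y)\bigr),\qquad H_i=\kappa_iy_i\bigl(t+\beta_i+O(y)\bigr)\qquad(i\geq2),\\
H_1=\kappa_1y_1+\sum_{i\geq2}\kappa_i\lambda_i(\beta_i-\beta_1)y_i+O(y^2),
\end{gathered}
\end{equation}
where $O(y^j)$ denotes terms of total degree at least $j$ in $y$, and
\[
\kappa_1=-\frac{(k-1)\nu_1\lambda_1}{(1+2\lambda_1)^2},\qquad
\kappa_i=\frac{\nu_i\beta_i}{\nu_1\lambda_1\beta_1}\quad(i\geq2).
\]
These formulas hold for all $k\geq1$, and $\kappa_1\neq0$ when $k\geq2$.

\begin{lemma}\label{lem:rank}
Let $k\geq2$ and $n\geq4$. The following hold over the field of meromorphic functions of $(\lambda,w)$, and they still hold when all internal edge lengths are set to zero.
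\begin{enumerate}
\item[(a)] The vectors $G_1,\dots,G_p$ have rank $\min\{p,\binom{n-2}2\}$ modulo $W_T$. Moreover, $R(H_1)\neq0$ for every quartet form $R$.
\item[(b)] The restrictions of $t,G_1,\dots,G_p$ to any set of $p+1$ pairs are linearly independent.
\item[(c)] Suppose that $2\leq p<\binom{n-2}2$. Let $\gamma_1,\dots,\gamma_p\in W_T$ be constant complex vectors, at least one of which is nonzero at a pair that is not a cherry. Then $G_1,\dots,G_p$ and $Z=\sum_i\gamma_iA_i/A$ are linearly independent modulo $W_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each assertion follows from the nonvanishing of a minor, so it suffices to treat the case of zero internal lengths. Write $w_a$ for the pendant length at leaf $a$. Then
\[
t_{ab}=w_a+w_b,\qquad y_{i,ab}=z_{i,a}z_{i,b},
\]
where $z_{1,a}=e^{-\lambda_1w_a}$ and $z_{i,a}=e^{-(\lambda_i-\lambda_1)w_a}$ for $i\ge2$. By Theorem \ref{thm:ax}, the $\lambda_i$, $w_a$ and $z_{i,a}$ are algebraically independent. We treat them as indeterminates and expand in powers of $z$. We call $(z_{i,a})_a$ the $i$th group of variables.

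Put $Y_1=y_1$ and $Y_i=(t+\beta_i)y_i$ for $i\geq2$. The coordinates of $y_i$ are distinct monomials in the $i$th group. Applying a linear form therefore shows the following, for vectors indexed by any set of pairs.
\begin{quote}
$(*)$ The vector $Y_i$ lies in no proper subspace spanned by vectors that are free of the $i$th group of variables.
\end{quote}

(a) Let $r=\min\{p,\binom{n-2}2\}$, and take exterior products modulo $W_T$. By \eqref{eq:expand}, the part of $H_1\wedge\dots\wedge H_r$ of degree two in each of the first $r$ groups, and degree zero in the others, is $\kappa_1\cdots\kappa_r\,Y_1\wedge\dots\wedge Y_r$. This is nonzero by repeated use of $(*)$. Similarly, $R(H_1)$ has the nonzero part $\kappa_1R(y_1)$.

(b) We may replace the given vectors by $t,\ \beta_1\one+H_1,\ H_2,\dots,H_p$. The lowest-degree part of their exterior product is a nonzero multiple of $t\wedge\one\wedge Y_2\wedge\dots\wedge Y_p$. The vectors $t$ and $\one$ are independent on any two pairs, and $(*)$ completes the argument.

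(c) Since $\sum_i\lambda_iA_i/A=1$, we have
\[
Z=\gamma_1/\lambda_1+\sum_{i\geq2}\delta_iA_i/A,\qquad\delta_i=\gamma_i-(\lambda_i/\lambda_1)\gamma_1.
\]
The first summand belongs to $W_T$. The ratios $\lambda_i/\lambda_1$ are nonconstant for $i\ge2$, so there are $j\geq2$ and a non-cherry pair $P$ with $\delta_{j,P}\neq0$. Applying a quartet form that involves $P$ shows that $\delta_jy_j\notin W_T$.

Consider the part of $H_1\wedge\dots\wedge H_p\wedge Z$, modulo $W_T$, of degree four in group $j$ and degree two in every other group. Only the terms linear in $y$ can contribute, and only $H_1$ has a linear term in $y_1$. So this part is a nonzero multiple of
\[
Y_1\wedge\dots\wedge Y_p\wedge\delta_jy_j.
\]
The quotient by $W_T$ has dimension at least $p+1$. By $(*)$, it is enough to show that $Y_j\wedge\delta_jy_j\neq0$ in this quotient.

Suppose otherwise. Write $t=\sum_aw_as_a$, where $s_a$ is the indicator vector of the pairs containing $a$. Taking the coefficient of $w_a$ shows that every $s_ay_j$ is a multiple of $\delta_jy_j$ modulo $W_T$. Our hypothesis forces $n\geq5$. Let $R_1$ and $R_2$ be quartet forms on the leaf sets $\{1,3,4,5\}$ and $\{2,3,4,5\}$. The matrix $(R_a(s_by_j))_{a,b\in\{1,2\}}$ is diagonal, and each diagonal entry is a difference of two distinct monomials. Thus $s_1y_j$ and $s_2y_j$ are independent modulo $W_T$, a contradiction.
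\end{proof}

Combining part (a) with \eqref{eq:du} gives the criterion for local identifiability.

\begin{corollary}\label{cor:local}
For $k\geq2$ and $n\geq4$, the Jacobian of $\phi_T$ has generic rank $\min\{2n-3+p,\binom n2\}$. Hence $\phi_T$ is locally injective at generic points if and only if $\binom{n-2}2\geq p$.
\end{corollary}

\section{Identifiability of the Tree and Numerical Parameters}\label{sec:global}

In this section, we show that global identifiability holds exactly when the inequality in Corollary \ref{cor:local} is strict.

\begin{theorem}\label{thm:main}
Let $k\geq2$ and $n\geq4$. For the coalescent with a common population size and a reversible model with $p$ unknown nonzero eigenvalues, the following are equivalent.
\begin{enumerate}
\item[(i)] $\binom{n-2}{2}>p$.
\item[(ii)] All parameters $(T,\lambda,w)$ are generically identifiable from the expected $k$-mer distances.
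\item[(iii)] The unrooted topology is generically identifiable from the expected $k$-mer distances.
\end{enumerate}
\end{theorem}

Clearly (ii) implies (iii). We prepare for the proof that (i) implies (ii) with two lemmas. In both, we assume (i), and we are given a ball $U\subseteq\Theta_T$ and an analytic map $\psi:U\to\Theta_{T'}$ with $\phi_{T'}\circ\psi=\phi_T$. The case $T'=T$ is allowed.

By Corollary \ref{cor:local}, $\psi$ has full rank somewhere. After shrinking $U$, it extends to a biholomorphism from a complex ball onto an open set. Let $\M$ be the field of meromorphic functions on this ball. Primed symbols, such as $\lambda'_i$, $t'_P$, $G_i'$ and $x'_{i,P}=e^{-\lambda_i't_P'}$, denote the quantities for $T'$ composed with $\psi$. Since $\psi$ is open, Lemma \ref{lem:rank} holds over $\M$ for the primed vectors.

\begin{lemma}\label{lem:linear}
Suppose that $p\geq2$ and that $P$ is not a cherry of $T'$. Then each $\lambda_i't_P'$ is a constant plus a rational linear combination of the products $\lambda_jw_e$.
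\end{lemma}

\begin{proof}
Let $K\subseteq\M$ be the field generated over $\C$ by all $\lambda_j$, $w_e$ and $e^{-\lambda_jw_e}$. It contains every coordinate of $u$, and it is stable under each partial derivative $\partial$ with respect to a coordinate of $(\lambda,w)$. Let $\mathcal D$ be the $\M$-vector space of all field derivations $\M\to\M$ that vanish on $K$. If $D\in\mathcal D$, then $[\partial,D]\in\mathcal D$. Define vectors indexed by pairs,
\[
\omega_i(D)=\frac{Dx_i'}{x_i'}+D(\lambda_i't'),\qquad i=1,\dots,p.
\]
Each lies in $W_{T'}$, because both summands are additive along paths.

For any nonzero $x\in\M$, the product rule gives
\[
\partial\Bigl(\frac{Dx}{x}\Bigr)-\frac{[\partial,D]x}{x}=D\Bigl(\frac{\partial x}{x}\Bigr).
\]
Since $\partial x_i'/x_i'+\partial(\lambda_i't')=0$, it follows that $\partial(\omega_i(D))=\omega_i([\partial,D])$. So the finite-dimensional $\M$-vector space
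\[
\Gamma=\{(\omega_1(D),\dots,\omega_p(D)):D\in\mathcal D\}
\]
is stable under coordinatewise application of every $\partial$. Take its basis in reduced row echelon form. The derivative of a basis vector belongs to $\Gamma$ and vanishes in all pivot positions, so it is zero. Thus $\Gamma$ has a basis of constant vectors.

Formula \eqref{eq:u} for $T'$ expresses $u$ as a rational function of $\lambda'$ and $x'$. Applying $D\in\mathcal D$ gives $0=\sum_i(A_i'\,Dx_i'/x_i'-B_i'\,D\lambda_i')$, that is,
\begin{equation}\label{eq:D}
\sum_i\omega_i(D)\frac{A_i'}{A'}=Dt'+\sum_iG_i'\,D\lambda_i'.
\end{equation}
Here $Dt'\in W_{T'}$. By Lemma \ref{lem:rank}(c), every constant vector in $\Gamma$ is supported on the cherries of $T'$, and hence so is every vector in $\Gamma$. The left side of \eqref{eq:D} is therefore supported on cherries for every $D$, and so it lies in $W_{T'}$. Lemma \ref{lem:rank}(a) now gives $D\lambda_i'=0$ for all $i$. At the non-cherry pair $P$, equation \eqref{eq:D} gives $Dt_P'=0$, and the vanishing of $\omega_i(D)$ at $P$ gives $Dx'_{i,P}=0$.

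In characteristic zero, an element killed by all derivations over $K$ is algebraic over $K$. So adjoining $\lambda_i't_P'$ and $e^{-\lambda_i't_P'}$ to $K$ leaves its transcendence degree at most $(2n-3+p)+p(2n-3)$. By Theorem \ref{thm:ax}, the function $\lambda_i't_P'$ and the $p(2n-3)$ functions $\lambda_jw_e$ are linearly dependent over $\Q$ modulo constants. The latter functions are independent, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:pendant}
The vector $\lambda'$ does not depend on the pendant edge lengths of $T$.
\end{lemma}

\begin{proof}
Fix a leaf $a$ and put $\partial=\partial/\partial w_a$. Then $\partial u_P=0$ if and only if $a\notin P$, and \eqref{eq:du} gives
\begin{equation}\label{eq:pendant}
-\frac{\partial u}{A'}=\partial t'+\sum_iG_i'\,\partial\lambda_i'.
\end{equation}

We first show that the ratios $\lambda_i'/\lambda_1'$ do not depend on $w$. This is trivial for $p=1$. For $p\geq2$ and a non-cherry pair $P$ of $T'$, Lemma \ref{lem:linear} shows that $\lambda_i't_P'$ is a polynomial of degree at most one in the ring $\C(\lambda)[w]$. Suppose that $\lambda_i'/\lambda_1'$ depends on $w$, and write it as $f_i/f_1$ with $f_i,f_1$ coprime in this ring. At least one of $f_i,f_1$ has positive degree. For every non-cherry pair $P$, unique factorization gives
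\[
(\lambda_i't_P',\lambda_1't_P')=b_P\,(f_i,f_1)
\]
for some nonzero polynomial $b_P$. Comparing degrees shows that $b_P\in\C(\lambda)$. Hence $\partial t_P'=\eta t_P'$ for all non-cherry pairs, with the same $\eta=\partial f_1/f_1-\partial\lambda_1'/\lambda_1'$.

The number of non-cherry pairs of $T'$ that avoid $a$ is at least
\[
\binom{n-1}2-\frac{n-1}2\geq\binom{n-2}2\geq p+1.
\]
On these pairs, \eqref{eq:pendant} says that $\eta t'+\sum_jG_j'\partial\lambda_j'=0$. Lemma \ref{lem:rank}(b) forces $\eta=0$ and $\partial\lambda'=0$. Then \eqref{eq:pendant} gives $\partial u_P=0$ for a non-cherry pair containing $a$, a contradiction.

Consequently $\partial\lambda'=\sigma\lambda'$ for some $\sigma\in\M$. By \eqref{eq:H}, the right side of \eqref{eq:pendant} is congruent to $\sigma H_1'$ modulo $W_{T'}$. Condition (i) implies $n\geq5$, so $T'$ has a quartet form $R$ that does not involve $a$. Applying it gives $\sigma R(H_1')=0$. Thus $\sigma=0$ by Lemma \ref{lem:rank}(a).
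\end{proof}

\begin{proof}[Proof that (i) implies (ii)]
Suppose that (ii) fails, and take $\psi$ from Lemma \ref{lem:choice}, shrinking $U$ as above. Since $\psi$ is a diffeomorphism onto its image, there is a point of $U$ at which each of $\lambda$ and $\lambda'$ has coordinates that are linearly independent over $\Q$. Starting from this point, vary only the pendant lengths. By Lemma \ref{lem:pendant}, the analytic function $\varphi=F_{\lambda'}^{-1}\circ F_\lambda$ stays fixed, and $t_P'=\varphi(t_P)$. For a quartet $ab|cd$ of $T'$, we obtain
\[
\varphi(t_{ac})+\varphi(t_{bd})-\varphi(t_{ad})-\varphi(t_{bc})=0.
\]
Differentiating with respect to $w_a$ and $w_c$ shows that the second derivative of $\varphi$ vanishes on an interval. Hence there are constants $\alpha>0$ and $s$ with
\begin{equation}\label{eq:affine}
F_\lambda(t)=F_{\lambda'}(\alpha t+s)\qquad\text{for all }t\in\R.
\end{equation}

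The exponents $q\cdot\lambda$ in $F_\lambda$ are distinct, and the $\lambda_i$ are exactly those that are not sums of two exponents. The same holds for $\lambda'$. Exponentials with distinct exponents are linearly independent, so we can reorder the primed eigenvalues to get $\lambda_i=\alpha\lambda_i'$. Let $\nu_i'$ be the reordered multiplicities. The coefficients of $e^{-\lambda_it}$ and $e^{-2\lambda_it}$ in \eqref{eq:affine} give
\[
\frac{\nu_i}{1+\lambda_i}=\frac{\nu_i'e^{-\lambda_i's}}{1+\lambda_i'},\qquad
\frac{\nu_i^2}{1+2\lambda_i}=\frac{(\nu_i')^2e^{-2\lambda_i's}}{1+2\lambda_i'}.
\]
Divide the second equation by the square of the first. Since $(1+x)^2/(1+2x)$ is strictly increasing for $x>0$, we get $\lambda_i=\lambda_i'$ and $\alpha=1$. Then $\nu_i=\nu_i'e^{-\lambda_is}$, and $\sum\nu_i=\sum\nu_i'$ forces $s=0$ and $\nu_i=\nu_i'$.

Thus $t_P'=t_P$ for all $P$. A tree with positive edge lengths is determined by its leaf distances \cite{SS}, so $T'=T$ and $w'=w$. This contradicts the choice of $\psi$.
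\end{proof}

For the converse, we use the fact that a vertex of degree four has three resolutions, whereas a hypersurface has only two sides.

\begin{lemma}\label{lem:sides}
Let $f_1,f_2,f_3$ be smooth maps from a neighborhood of $(\xi_0,0)\in\R^N\times\R$ to $\R^d$. Suppose that they agree when the last coordinate $\epsilon$ is zero, and that each is a submersion at $(\xi_0,0)$. Then, for some $i\neq j$, the equation $f_i(\xi,\epsilon)=f_j(\xi',\epsilon')$ has solutions with $\epsilon,\epsilon'>0$ and with both points arbitrarily close to $(\xi_0,0)$.
\end{lemma}

\begin{proof}
The common restriction $f_0$ to $\epsilon=0$ has rank $d$ or $d-1$ at $\xi_0$. In the first case, the implicit function theorem shows that each $f_i(\cdot,\epsilon)$ takes the value $f_0(\xi_0)$ near $\xi_0$ for all small $\epsilon$. In the second case, restrict $\xi$ to a $(d-1)$-dimensional affine space through $\xi_0$ on which $f_0$ is an immersion at $\xi_0$. Each $f_i$ becomes a local diffeomorphism. All three carry $\{\epsilon=0\}$ to the same hypersurface, and each carries $\{\epsilon>0\}$ locally onto one side of it. Two of them choose the same side.
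\end{proof}

\begin{proof}[Proof that (iii) implies (i)]
Suppose that $\binom{n-2}2\leq p$. Take a tree $T_0$ with one internal vertex of degree four and all others of degree three. Let $T_1,T_2,T_3$ be its binary resolutions. Write $\xi$ for $\lambda$ together with the edge lengths of $T_0$, and $\epsilon$ for the length of the added edge. The maps $\phi_{T_i}(\xi,\epsilon)$ are analytic across $\epsilon=0$ and agree there.

By Lemma \ref{lem:rank}(a), each Jacobian has a minor of order $\binom n2$ that is not identically zero on $\epsilon=0$. Choose a positive $\xi_0$ at which all three minors are nonzero. Lemma \ref{lem:sides} gives points of $\Theta_{T_i}$ and $\Theta_{T_j}$, with $i\neq j$, that have the same image and at which both maps are submersions. The image of $\phi_{T_j}$ contains a neighborhood of this common value. So a nonempty open subset of $\Theta_{T_i}$ produces distances that also arise on $T_j$, and (iii) fails.
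\end{proof}

The suitable points $\xi_0$ in the last proof are dense. Theorem \ref{thm:main} therefore remains true when $\lambda$ is restricted to any nonempty open subset of $\R^p_{>0}$.

The theorem also holds with the definition in \cite{DS}, which asks that the images for two distinct trees meet in a set of smaller dimension. Indeed, under (i) each image has dimension $\dim\Theta_T$, while the intersection is the image of a definable set of smaller dimension. When (i) fails, two of the images share an open subset of $\R^{\binom n2}$.

\begin{example}
For every $k\geq2$, the least $n\geq4$ giving generic identifiability is $5$ for the Jukes-Cantor and Kimura two-parameter models. It is $6$ for the Kimura three-parameter and GTR models of DNA. For the GTR model on twenty amino acids we have $p=19$, and the threshold is $9$.
\end{example}

\section{Identifiability with Varying Population Sizes}\label{sec:vary}

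In this section, each ancestral population has its own size. We show that one word length $k\geq2$ is then insufficient, and that two word lengths generically recover even the root when $n\geq p+2$.

Let $T$ now be a rooted binary tree with root $\rho$ and positive edge lengths. Let $h_v$ be the distance from $\rho$ to a vertex $v$, which we call its depth. Let $w_v$ be the length of the edge above $v$, with $w_\rho=\infty$. The leaves need not have equal depths, so substitution rates may differ among branches. In the population directly above an internal vertex $v$, two lineages coalesce at rate $1/\theta_v$. Put $r_v=1/(2\theta_v)$, and fix the unit of time by $r_\rho=1$. The space $\Theta_T$ consists of $\lambda$, the depths of the non-root vertices and the remaining $r_v$. It is open and convex.

If $P=\{a,b\}$ has most recent common ancestor $v$, we say that $P$ \emph{meets at} $v$. Then $t_P=h_a+h_b-2h_v$. The hazard rate of $\tau_P$ is $0$ before $t_P$ and is $r_v$ between $t_P$ and $t_P+2w_v$. This last endpoint, and the hazard rate after it, are determined by $h_a+h_b$ and the parameters of the proper ancestors of $v$. Integration expresses $u_P$ through exponentials and rational functions, so $u_P$ is analytic and definable. Formula \eqref{eq:u} remains valid for pairs that meet at the root. It is valid for all pairs at \emph{uniform points}, where every $r_v$ equals $1$.

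We need two derivatives at a uniform point. Let $P$ meet at $v\neq\rho$. If only $r_v$ is changed, then
\[
\Pr(\tau_P>t_P+\sigma)=\exp\bigl(-\sigma-(r_v-1)\min\{\sigma,2w_v\}\bigr)\qquad(\sigma\geq0).
\]
Integration by parts shows that the derivative of $\E e^{-s\tau_P}$ at $r_v=1$ is $e^{-st_P}\chi(s)s/(1+s)$, where $\chi(s)=\int_0^{2w_v}e^{-(1+s)\sigma}\,d\sigma$. Therefore
\begin{equation}\label{eq:J}
\frac{\partial u_P}{\partial h_v}=2A(t_P),\qquad
\frac{\partial u_P}{\partial r_v}=A(t_P)J(t_P),\qquad
J=\frac1A\sum_q\frac{c_q\,q\cdot\lambda}{1+q\cdot\lambda}\,\chi(q\cdot\lambda)\,x^q.
\end{equation}
The sum without the factors $\chi(q\cdot\lambda)$ is $A$. For $k\geq2$ it contains at least two distinct exponents, and $\chi$ is strictly decreasing. So $J$ is then a nonconstant function of $t$.

\begin{theorem}\label{thm:fail}
Let $k\geq2$ and $n\geq4$. With branch-specific population sizes and no clock, the unrooted topology is not generically identifiable from the expected $k$-mer distances. This remains true if $\lambda$ is fixed at any known value.
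\end{theorem}

\begin{proof}
Take a rooted tree that is binary except at a non-root vertex $v$ whose children are the leaves $1,2,3$. Start at a uniform point with any given $\lambda$. The lengths $t_{12},t_{13},t_{23}$ can be varied independently through the pendant edges, so we may assume that $J$ takes three distinct values on them.

For $P\in\{12,13,23\}$, form a binary tree $T_P$ by making $P$ a cherry, whose parent has depth $h_v+\epsilon$ and rate $r=1$. These three trees have distinct unrooted topologies because $n\geq4$. Define
\[
f_P(h_v,r_v,\epsilon)=(u_{12},u_{13},u_{23}),
\]
keeping the other parameters fixed, including the leaf depths. The remaining distances do not depend on the choice of $P$, or on the parameters of $v$ and the new vertex.

The maps $f_P$ extend analytically across $\epsilon=0$ and agree there. At the starting point, divide the rows of the Jacobian by the corresponding values of $A$. By \eqref{eq:J} its columns become $(2,2,2)$, $(J(t_{12}),J(t_{13}),J(t_{23}))$, and twice the coordinate vector of $P$. They are independent. Lemma \ref{lem:sides} gives valid parameters on two different trees with the same distances, at which these Jacobians are still invertible.

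Now perturb all parameters on the first tree. Copy the perturbation to the second tree, except for $(h_v,r_v,\epsilon)$. The implicit function theorem lets us adjust these three parameters to match $u_{12},u_{13},u_{23}$. Hence the ambiguity occurs on an open set, and both trees use the same $\lambda$.
\end{proof}

For the rest of the section, fix word lengths $1\leq k<l$, which we indicate by superscripts. The next lemma uses the classical single-crossing argument for comparing moments \cite{KN}. For the Jukes-Cantor model and $s_0=\infty$, it is \cite[Theorem 5.1]{DS}.

\begin{lemma}\label{lem:cross}
Fix $\lambda$, a number $s_0\in(0,\infty]$, and a hazard rate on $(s_0,\infty)$. For $0\leq t<s_0$ and $r>0$, let $\tau$ have hazard rate $0$ before $t$, rate $r$ on $(t,s_0)$, and the fixed rate afterwards. Then $(t,r)\mapsto(\E g(\tau)^k,\E g(\tau)^l)$ is injective.
\end{lemma}

\begin{proof}
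Take $(t_1,r_1)\neq(t_2,r_2)$ with $t_1\leq t_2$. The difference of the cumulative hazards is zero up to $t_1$, nonnegative up to $t_2$, affine between $t_2$ and $s_0$, and constant afterwards. So the difference $\Delta$ of the survival functions is continuous, is not identically zero, and changes sign at most once. Let $s_*$ be a point where it changes sign, or $0$ if there is none.

If both moments agree, integration by parts gives $\int_0^\infty g^{j-1}\Delta\,dg=0$ for $j=k,l$. Hence
\[
\int_0^\infty\bigl(g(s)^{l-k}-g(s_*)^{l-k}\bigr)g(s)^{k-1}\Delta(s)\,dg(s)=0.
\]
Since $g$ is positive and strictly decreasing, the integrand has constant sign and is not identically zero. This is a contradiction.
\end{proof}

Put $N_i=G_i^{(k)}-G_i^{(l)}$ and $N_0=J^{(l)}-J^{(k)}$.

\begin{lemma}\label{lem:N}
If the coordinates of $\lambda$ are linearly independent over $\Q$, then $N_1,\dots,N_p$ are linearly independent functions of $t$, and $N_0$ is not identically zero.
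\end{lemma}

\begin{proof}
The functions $t,y_1,\dots,y_p$ are algebraically independent, so we may compare formal expansions. By \eqref{eq:H} and \eqref{eq:expand}, the function $\sum_i\lambda_iN_i=H_1^{(k)}-H_1^{(l)}$ has a nonzero coefficient of $y_1$. For $i\geq2$, the series $N_i$ is divisible by $y_i$. The terms $x_i,x_1x_i$ of $A_i$ and $x_1,x_1^2$ of $A$ show that the coefficient of $ty_1y_i$ in $N_i$ is
\[
(k-l)\nu_1\kappa_i\left(\frac{1+\lambda_i}{1+\lambda_1+\lambda_i}-\frac{1+\lambda_1}{1+2\lambda_1}\right).
\]
This is nonzero because $\lambda_i\neq\lambda_1$. In a linear relation among $\sum_i\lambda_iN_i,N_2,\dots,N_p$, the coefficient of $y_1$ eliminates the first function, and the coefficients of the $ty_1y_i$ then eliminate the others. Finally, the coefficient of $y_1$ in $N_0$ is
\[
(l-k)\nu_1\frac{1+\lambda_1}{1+2\lambda_1}\bigl(\chi(2\lambda_1)-\chi(\lambda_1)\bigr)\neq0.\qedhere
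\]
\end{proof}

\begin{theorem}\label{thm:two}
Let $1\leq k<l$ and $n\geq p+2$. With $p$ unknown nonzero eigenvalues, branch-specific population sizes and no clock, the rooted topology is generically identifiable from the expected $k$-mer and $l$-mer distances together.
\end{theorem}

\begin{proof}
Otherwise, Lemma \ref{lem:choice} gives distinct rooted trees $T,T'$ and an analytic map $\psi:U\to\Theta_{T'}$ that preserves both sets of distances. We regard a set $S$ of pairs as a graph on the leaves. If $S$ is a forest, then the lengths $t_S=(t_P)_{P\in S}$ can be varied independently through the pendant edges.

\emph{Step 1: the two roots induce the same split of the leaves.} Suppose not. The pairs meeting at the root of $T'$ form a complete bipartite graph. Some edge of this graph meets at the root of $T$, because the graph is connected. Some edge does not, because the splits differ. Extend these two edges to a forest $S$ in the graph with $p+1\leq n-1$ edges.

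On $T'$, the $2p+2$ distances indexed by $S$ are functions of the $2p+1$ quantities $(\lambda',t_S')$. Their Jacobian with respect to the parameters of $T$ therefore has rank at most $2p+1$ on $U$, and by analyticity on all of $\Theta_T$. We exhibit a uniform point where the rank is $2p+2$.

Among the vertices of $T$ at which a pair in $S$ meets, choose a vertex $v$ with no other such vertex below it. Then $v\neq\rho$, and the number $j$ of pairs in $S$ that meet at $v$ satisfies $1\leq j\leq p$. Put $\iota_P=1$ for those pairs and $\iota_P=0$ for the others. Vary $\lambda$, $r_v$ and the pendant lengths. By \eqref{eq:du} and \eqref{eq:J},
\[
\frac{du_P^{(l)}}{A^{(l)}(t_P)}-\frac{du_P^{(k)}}{A^{(k)}(t_P)}=\sum_{i=1}^pN_i(t_P)\,d\lambda_i+\iota_PN_0(t_P)\,dr_v.
\]
The pendant lengths move the $u_P^{(k)}$, $P\in S$, independently. So it suffices to make the square matrix with rows
\[
\bigl(N_1(t_P),\dots,N_p(t_P),\iota_PN_0(t_P)\bigr),\qquad P\in S,
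\]
invertible. Fix the internal edge lengths, and fix $\lambda$ as in Lemma \ref{lem:N}. As $t_P$ ranges over an interval, a row with $\iota_P=0$ spans $V_0=\R^p\times\{0\}$. A row with $\iota_P=1$ spans a space $V_1\not\subseteq V_0$ of dimension at least $p$, which by analyticity does not depend on the interval. Choose $j$ independent vectors of $V_1$, not all in $V_0$, and extend them to a basis of $\R^{p+1}$ by vectors of $V_0$. By multilinearity, the determinant cannot vanish for all choices of the $t_P$. This contradiction proves Step 1.

\emph{Step 2: the data across the root locally fix $\lambda'$.} Now let $S$ be a spanning tree of the complete bipartite graph of the common root split. The distances indexed by $S$ equal both $\Psi(\lambda,t_S)$ and $\Psi(\lambda',t_S')$, where
\[
\Psi(\lambda,t_S)=\bigl(F_\lambda^{(k)}(t_P),F_\lambda^{(l)}(t_P)\bigr)_{P\in S}.
\]
Since $|S|=n-1\geq p$, Lemma \ref{lem:N} and the differential formula in Step 1 show that $\Psi$ is generically an immersion. Hence the map $(\lambda',t_S'):U\to\R^{p+n-1}$ is somewhere a submersion. We can therefore shrink $U$ so that its image under this map lies in a set on which $\Psi$ is injective. On $U$, the value of $(\lambda,t_S)$ then determines $(\lambda',t_S')$. Moreover $t_{ab}'=h_a'+h_b'$ for $ab\in S$. So $t_S'$ and the depth $h_1'$ of leaf $1$ determine all leaf depths in $T'$.

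\emph{Step 3: the trees have the same clades.} Since $T\neq T'$ and both are binary, some clade $C$ of $T$ is not a clade of $T'$. Let $v'$ be the most recent common ancestor of $C$ in $T'$. Its clade strictly contains $C$, and it is not the root, by Step 1. Choose a pair $P\subseteq C$ that meets at $v'$ in $T'$, and let $v$ be the vertex at which $P$ meets in $T$.

Inside $U$, let $(h_v,r_v)$ range over a small disk, with all other depths and parameters fixed. Only distances between leaves of $C$ can change. By Step 2, $\lambda'$ and $t_S'$ are constant on the disk.

We claim that $h_1'$ is injective on this disk. Consider the non-root vertices on the path in $T'$ from the root to $v'$. The clade of each contains a leaf outside $C$. So at each of them there meets a pair that is not contained in $C$, and the two distances of this pair are constant. Given $h_1'$, we know all leaf depths of $T'$. Lemma \ref{lem:cross}, applied down the path, then determines the depth and rate of each of these vertices. Thus $h_1'$ determines $(u_P^{(k)},u_P^{(l)})$. By Lemma \ref{lem:cross} on $T$, this in turn determines $(h_v,r_v)$, which proves the claim.

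No continuous real-valued function on a disk is injective. This contradiction completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

For a common population size and $k\geq2$, counting parameters gives the exact condition for generic identifiability. One surplus distance is enough to determine the tree, its branch lengths and the spectrum of the rate matrix. The number of taxa required thus grows only like $\sqrt{2p}$. Nothing more about $Q$ can be learned from these distances, since they depend on $Q$ only through its spectrum.

Branch-specific population sizes behave differently. Theorem \ref{thm:fail} shows that the $1$-mer result following from \cite{DNR} has no analogue for a single longer word length. With two word lengths, Theorem \ref{thm:two} generically identifies the rooted topology from three taxa under the Jukes-Cantor model and from five under the GTR model of DNA. Genericity is needed there, because at uniform points the distances do not depend on the position of the root \cite{DS}.

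Several questions remain. We have not shown that the bound $n\geq p+2$ in Theorem \ref{thm:two} is optimal for $p\geq2$, and Theorem \ref{thm:main} does not address $k=1$. The ambiguity constructed in Theorem \ref{thm:fail} concerns only a clade of three leaves, so it would be interesting to know which splits of a large tree a single word length still determines. Finally, our results concern exact expectations in a model without indels. They do not say how many genes are needed for accurate estimation.

\end{document}
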